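\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\bB}{\mathbf B}
\newcommand{\risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{\sc Exact minimax rates and computational limits in time-dependent multivariate function estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function of time and space in Gaussian white noise, when its regularity is described by finitely many Besov-type conditions on its frames and on its pixel curves, each with its own inner and outer integrability. For every such class on which uniformly consistent estimation is possible, we determine the minimax $L^2$-risk up to constants, logarithmic factors included, and we attain it with a single estimator. The rate is read off a linear program in five variables. The estimator penalizes the mutual information between the time and the place of the retained wavelet coefficients. Outside one boundary case we also determine the best rate achievable in polynomial time, assuming the hardness of bipartite planted clique at edge densities $N^{-o(1)}$. This rate can be slower than the minimax rate, already for a convex class given by three Sobolev conditions on the unit square. For signal detection over that class the gap is a power of the noise level, under the usual planted clique hypothesis.
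\end{abstract}

\noindent\emph{Keywords:} Adaptivity; Besov spaces; Block thresholding; Computational lower bounds; Minimax rates; Mixed norms.

\noindent\emph{AMS classifications:} Primary 62G05, 62G20; Secondary 62C20, 62G10, 68Q17.

\section{Introduction}

The theory of denoising over Besov balls has a reassuring conclusion. The minimax rate can be computed, and a fast wavelet procedure attains it without knowing the smoothness \cite{DJ}. Term-by-term thresholding at the universal level loses a logarithmic factor, which block thresholding \cite{Cai} or a complexity penalty \cite{BM} removes. This paper determines how much of that conclusion holds for functions of time and space.

\medskip
Let $T=[0,1]$ and $\XX=[0,1]^d$. We observe
\begin{equation}\label{model}
dY_\epsilon(t,x)=f(t,x)\,dt\,dx+\epsilon\,dW(t,x),\qquad t\in T,\ x\in\XX,
\end{equation}
where $dW$ is Gaussian white noise and $\epsilon\to0$. The function $f$ can be viewed as a family of \emph{frames} $f(t,\cdot)$ or as a family of \emph{pixel curves} $f(\cdot,x)$. Chow, Khasminskii and Liptser \cite{CKL} treated this model under Hilbertian smoothness. Bigot and Sapatinas \cite{BS} allowed inhomogeneous smoothness in both views, and proposed block thresholding along time. Their class has an unusual feature: one condition takes a norm in space and then a norm in time, while the other does so in the opposite order. The natural general form of such conditions is
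\begin{equation}\label{bochner}
\int_T\|f(t,\cdot)\|_{B^{s}_{p,q}}^{r}\,dt\le A^r,
\qquad
\int_\XX\|f(\cdot,x)\|_{B^{s'}_{p',q'}}^{r'}\,dx\le A^{r'} .
\end{equation}
A small outer exponent expresses intermittency. Most frames, or most pixel curves, are regular, but a few may be rough.

\medskip
The existing theory of anisotropic classes \cite{NvS,KLP,Lep} and of dominating mixed smoothness \cite{Neu,BPP,Aka} measures each condition in a single $L^p$-norm over all the variables. In finite dimension, minimax rates are known for matrices under row-wise mixed-norm constraints \cite{KT,LZY}, and for matrices supported on a submatrix \cite{MW2}. Entropy numbers of a mixed-norm ball are found in \cite{MU}, and widths of intersections of such balls, all with the same order of summation, in \cite{Vas}. We know of no result that gives the minimax rate under \eqref{bochner} for general exponents.

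\medskip
We answer two questions. The first is statistical. For every finite system of frame and pixel conditions that permits consistent estimation, we find the exact order of the minimax risk, and one estimator attains it for all systems at once (Theorems \ref{th:lower} and \ref{th:upper}). The second is computational. When both orders of summation are present, the least favourable wavelet coefficients may fill an unknown submatrix. Block thresholding then fails, whatever the shape of the blocks (Proposition \ref{pr:local}). If the submatrix is large, a new fast estimator succeeds (Theorem \ref{th:fast}). If it is small, then under a planted clique hypothesis no polynomial-time estimator improves on the rate of term-by-term thresholding (Theorem \ref{th:hard}). In that case efficient signal detection can even lose a power of $\epsilon$ (Theorem \ref{th:test}).

\medskip
Several tools are borrowed. The inequality between entropies and norms of degree sequences in Lemma \ref{le:entropy} was used by Abo Khamis, Nakos, Olteanu and Suciu \cite{ANOS} to bound the size of database joins. Lemma \ref{le:oracle} is a form of the oracle inequality of Birg\'e and Massart \cite{BM}. Finding a large planted structure from its degrees goes back to Ku\v cera \cite{Kuc}. The passage from planted cliques to Gaussian submatrices is due to Ma and Wu \cite{MW1}; see also \cite{HWX,BBH}.

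\medskip
Section \ref{se:example} presents the results on one concrete class. Section \ref{se:wavelets} fixes the wavelet notation, and Section \ref{se:classes} defines the general classes and their linear program. Lower and upper bounds for the risk are proved in Sections \ref{se:lower} and \ref{se:upper}, and the computational lower bounds in Section \ref{se:comp}. Section \ref{se:concl} lists what remains open. Four technical lemmas are collected in Section \ref{se:app} (Appendix).

\section{A motivating example}\label{se:example}

Let $d=1$ and $0<\sigma<s<1/2$, a range in which Sobolev functions may have jumps. Consider the convex class of periodic functions
\[
\mathcal H_{s,\sigma}=\Big\{f:\ \int_T\|f(t,\cdot)\|_{H^s}\,dt\le1,\quad
\int_\XX\|f(\cdot,x)\|_{H^s}\,dx\le1,\quad \|f\|_{H^\sigma(T\times\XX)}\le1\Big\},
\]
and put $g=\sigma/(1-2s+3\sigma)$. Our results give the following picture.
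\begin{itemize}
\item[-] The minimax risk is of order $\epsilon^{2g}$. Every block thresholding estimator with blocks of size $\epsilon^{-o(1)}$ has maximal risk at least of order $(\epsilon^2\log(1/\epsilon))^{g}$.
\item[-] If $s-\sigma<1/4$, the rate $\epsilon^{2g}$ is attained in polynomial time.
\item[-] If $s-\sigma>1/4$, the best polynomial-time rate is $(\epsilon^2\log(1/\epsilon))^{g}$, provided that planted clique is hard at all edge densities $N^{-o(1)}$.
\item[-] If $s-\sigma>1/4$, signals with $\|f\|^2\ge\epsilon^{2g+\delta}$ can be detected, for some $\delta>0$. If planted clique is hard at density $1/2$, no polynomial-time test detects all signals with $\|f\|^2\ge\epsilon^{2g}/\log(1/\epsilon)$.
\end{itemize}
The first condition confines the fine-scale activity of $f$ to a few times, and the second confines it to a few places. Together they plant a submatrix among the wavelet coefficients. The third condition selects the scale at which this happens.

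\section{Wavelets and mixed-norm Besov spaces}\label{se:wavelets}

Throughout, $\log$ is the logarithm to base 2 and $L=\log(1/\epsilon)$. Constants $C$ may depend on the class, but not on $\epsilon$ or $f$.

We use periodized orthonormal bases of bounded, compactly supported wavelets, $(\psi_\lambda)$ on $\XX$ and $(\tilde\psi_\ell)$ on $T$. It is convenient to label a scale by the logarithm of its size. In space, the label $n=0$ denotes the constant function and the label $n=jd$ denotes the wavelets of scale $j-1$. Their number $N$ satisfies $2^{n-1}\le N\le2^n$. In time, the labels are $m=0,1,\dots$, and the corresponding number $M$ satisfies $2^{m-1}\le M\le 2^m$. Besov norms are defined by
\[
\|h\|_{B^s_{p,q}(\XX)}=\Big\|\Big(2^{n(s/d+1/2-1/p)}\big\|(\langle h,\psi_\lambda\rangle)_{\lambda\text{ with label }n}\big\|_{\ell_p}\Big)_n\Big\|_{\ell_q},
\]
and similarly on $T$. For sufficiently regular wavelets these are equivalent to the usual norms, and $B^s_{2,2}=H^s$.

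At each \emph{level} $(n,m)$, the coefficients $\theta_{\lambda\ell}=\langle f,\tilde\psi_\ell\otimes\psi_\lambda\rangle$ form an $N\times M$ matrix $\theta^{n,m}$. Its rows are places and its columns are times. Model \eqref{model} is equivalent to observing the independent variables
\[
y_{\lambda\ell}\sim\mathcal N(\theta_{\lambda\ell},\epsilon^2).
\]
For $0<p,r\le\infty$, a matrix has a \emph{frame norm} and a \emph{pixel norm},
\[
\|\theta\|^{\rm fr}_{p,r}=\big\|(\|\theta_{\cdot\ell}\|_{\ell_p})_\ell\big\|_{\ell_r},
\qquad
\|\theta\|^{\rm px}_{p,r}=\big\|(\|\theta_{\lambda\cdot}\|_{\ell_p})_\lambda\big\|_{\ell_r}.
\]
They are related to \eqref{bochner} as follows. For $1\le p,q,r\le\infty$,
\begin{equation}\label{sandwich}
\begin{split}
2^{n(s/d+1/2-1/p)+m(1/2-1/r)}\,\|\theta^{n,m}\|^{\rm fr}_{p,r}&\le C\,\big\|\,\|f(t,\cdot)\|_{B^s_{p,q}}\big\|_{L^r(T)},\\
2^{n(1/2-1/r)+m(s+1/2-1/p)}\,\|\theta^{n,m}\|^{\rm px}_{p,r}&\le C\,\big\|\,\|f(\cdot,x)\|_{B^s_{p,q}}\big\|_{L^r(\XX)},
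\end{split}
\end{equation}
and the reverse inequalities hold if $(n,m)$ is the only nonzero level of $f$. Indeed, at label $m$ we have $\|\tilde\psi_\ell\|_{L^1}\le C2^{-m/2}$ and $\sum_\ell|\tilde\psi_\ell|\le C2^{m/2}$. By H\"older's inequality, the map $h\mapsto(\int h\tilde\psi_\ell)_\ell$ from $L^r(T;\ell_p)$ to $\ell_r(\ell_p)$ therefore has norm at most $C2^{-m(1/2-1/r)}$. The map $(h_\ell)\mapsto\sum h_\ell\tilde\psi_\ell$ in the other direction has norm at most $C2^{m(1/2-1/r)}$. This proves the claims for the first line, and the second is symmetric.

\section{Smoothness assumptions and a linear program}\label{se:classes}

\begin{definition}
Let $A>0$. For $i$ in a finite set, let $\alpha_i,\beta_i\in\RR$, and let $\|\cdot\|_i$ be a frame norm or a pixel norm with exponents $0<p_i,r_i\le\infty$. The associated \emph{sectional Besov class} is
\[
\bB=\big\{f\in L^2(T\times\XX):\ 2^{\alpha_in+\beta_im}\|\theta^{n,m}\|_i\le A\ \text{ for all }i,n,m\big\}.
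\]
\end{definition}

Write $\risk_\epsilon(\hat f,\bB)=\sup_{f\in\bB}\EE\|\hat f-f\|^2$ for the maximal $L^2$-risk, and $\risk_\epsilon(\bB)$ for its infimum over all estimators. For $v=(n,m,a,b,c)\in\RR^5$, set
\[
\Phi_i(v)=\alpha_in+\beta_im+
\begin{cases}
b/r_i+(c-b)/p_i&\text{for a frame norm},\\
a/r_i+(c-a)/p_i&\text{for a pixel norm},
\end{cases}
\]
\[
P=\big\{v:\ a\le n,\quad b\le m,\quad \max(a,b)\le c\le a+b,\quad \Phi_i(v)\le1\text{ for all }i\big\},
\qquad \gamma=\sup_{v\in P}c .
\]
One should think of $2^c$ coefficients spread evenly over $2^a$ rows and $2^b$ columns. Small multiples of $(1,1,1,1,2)$ lie in $P$, so $\gamma>0$. We assume from now on that
\begin{equation}\label{standing}
P\text{ is bounded and }\gamma<2.
\end{equation}
This is no restriction: we show in Section \ref{se:lower} that otherwise $\risk_\epsilon(\bB)$ does not tend to zero.

Let $F=\{v\in P:c=\gamma\}$ be the optimal face. Let $\pi(v)=(n,m)$ and $\nu=\dim\pi F\in\{0,1,2\}$, with the convention $\dim\emptyset=-1$. Two rates will occur:
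\[
\Psi_0=\epsilon^{2-\gamma}L^\nu,\qquad \Psi_1=(\epsilon\sqrt L)^{2-\gamma}L^\nu .
\]
Which one applies depends on the convex sets
\begin{align*}
F_0&=\{v\in F:c<a+b\},&F_1&=\{v\in F:c=a<n\},\\
F_2&=\{v\in F:c=b<m\},&F_3&=\{v\in F:a\le n/2,\ b\le m/2\}.
\end{align*}

\begin{definition}
The class $\bB$ is \emph{scattered} if $\dim\pi F_j=\nu$ for some $j\in\{0,1,2\}$, and \emph{clustered} otherwise. We put $\chi=1$ in the first case and $\chi=0$ in the second. A clustered class is \emph{visible} if $\dim\pi F_3<\nu$. It is \emph{hidden} if $F$ has a point with $a<n/2$ and $b<m/2$, and \emph{critical} if it is neither visible nor hidden.
\end{definition}

A nonempty relatively open subset of $F$ has a projection of dimension $\nu$. Hence no class is both visible and hidden. For the same reason, $c=a+b$ on all of $F$ when $\bB$ is clustered. Our results on estimation can now be summarized.
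\begin{center}
\begin{tabular}{lcl}
\hline
class&minimax rate&best polynomial-time rate\\
\hline
scattered&$\Psi_1$&$\Psi_1$\\
visible&$\Psi_0$&$\Psi_0$\\
hidden&$\Psi_0$&$\Psi_1$, under the hypothesis of Theorem \ref{th:hard}\\
critical&$\Psi_0$&between $\Psi_0$ and $\Psi_1$\\
\hline
\end{tabular}
\end{center}

When $\nu=0$, all our lower bounds use functions with a single nonzero level. By \eqref{sandwich}, every result then also holds for classes defined by the integral conditions \eqref{bochner}, with exponents in $[1,\infty]$ and any fine indices $q,q'$.

\medskip
\noindent\emph{Example 1: the class of Section \ref{se:example}.} The $H^\sigma$-condition amounts to one frame condition and one pixel condition with $p=q=r=2$. The four linear forms are
\[
\tfrac c2+sn-\tfrac{m-b}2,\qquad \tfrac c2+sm-\tfrac{n-a}2,\qquad \tfrac c2+\sigma n,\qquad\tfrac c2+\sigma m .
\]
Let $v\in P$ and $h=1-c/2$. The last two forms give $n,m\le h/\sigma$. The sum of the first two then gives
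\[
2-2h=c\le a+b\le4h+(1-2s)(n+m)\le 4h+2(1-2s)h/\sigma,
\]
that is, $h\ge g$. Equality holds at exactly one point,
\[
n=m=g/\sigma,\qquad a=b=\big(1-2(s-\sigma)\big)n,\qquad c=a+b .
\]
So $2-\gamma=2g$ and $\nu=0$, and the class is clustered. It is visible if $s-\sigma<1/4$ and hidden if $s-\sigma>1/4$.

\medskip
\noindent\emph{Example 2: the class of \cite{BS}.} There, $\sup_t\|f(t,\cdot)\|_{B^{s_1}_{p_1,q_1}}\le A_1$, and each curve $t\mapsto\langle f(t,\cdot),\psi_\lambda\rangle$ has $B^{s_2}_{p_2,q_2}$-norm at most $A_\lambda$, where $\sum_\lambda A_\lambda^2\le A_2^2$. We take the union over all such sequences $(A_\lambda)$. (The lower bound in \cite{BS} assumes $A_\lambda\ge C^{-1}2^{-n/2}$ for all $\lambda$, which is incompatible with square summability.) The two forms are
\begin{align*}
\Phi_1&=\tfrac c2+\tfrac{s_1}dn+\big(\tfrac12-\tfrac1{p_1}\big)(n+b-c)+\tfrac{m-b}2,\\
\Phi_2&=\tfrac c2+s_2m+\big(\tfrac12-\tfrac1{p_2}\big)(m+a-c).
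\end{align*}
Put $\omega=\frac d{s_1}+\frac1{s_2}$ and $\vartheta=\frac d{s_1}(\frac1{p_1}-\frac12)_++\frac1{s_2}(\frac1{p_2}-\frac12)_+$. On $P$,
\[
\omega\ge\tfrac d{s_1}\Phi_1+\tfrac1{s_2}\Phi_2\ge(1+\omega/2)c+(1-\vartheta)(n+m-c).
\]
If $\vartheta<1$, then $\gamma=2\omega/(2+\omega)$, and $F$ is the single point with $a=n$, $b=m$, $c=n+m$ and $\Phi_1=\Phi_2=1$. The class is visible, and the minimax rate is $\epsilon^{4/(2+\omega)}$, the rate stated in \cite{BS}. This holds well beyond the conditions $s_1\ge d/p_1$ and $s_2\ge1/p_2$ imposed there for $p_1,p_2<2$.

Those conditions allow $\vartheta=1$ in one case, namely $p_1=p_2=1$, $s_1=d$, $s_2=1$. Then $\gamma=1$ and $(1,1,1,1,1)\in F_0$. The proof of Theorem \ref{th:lower}, applied to this point alone, gives a risk of order at least $\epsilon\sqrt L$. So in this case the rate $\epsilon$ cannot hold uniformly in $(A_\lambda)$.

\section{Minimax lower bound for the $L^2$-risk}\label{se:lower}

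We first describe the test functions used in all the lower bounds. Let $\tau>0$ and $z=\log(1/\tau)-C_0>0$, where $C_0$ is a large constant. Given $v\in zP$, put
\[
w=\lfloor a+b-c\rfloor,\qquad a'=\lfloor c-b\rfloor,\qquad b'=\lfloor c-a\rfloor,\qquad k=2^{w+a'+b'}\in[2^{c-3},2^c].
\]
Assign to $v$ the level whose labels are the smallest ones that are at least $n+1$ and $m+1$. It has $N\ge2^n$ rows and $M\ge2^m$ columns. A \emph{$v$-pattern} is a set of $k$ positions in this level that occupies $2^{w+a'}$ rows with $2^{b'}$ positions each, and $2^{w+b'}$ columns with $2^{a'}$ positions each. If $c=a+b$, the $v$-patterns are the \emph{rectangles} formed by any $2^{a'}$ rows and any $2^{b'}$ columns.

Note that $w+a'\le a$ and $w+b'\le b$. Hence a matrix supported on a $v$-pattern, with entries bounded by $\tau$, has $i$th weighted norm at most $C\tau2^{\Phi_i(v)}\le C2^{-C_0}$. We fix $C_0$ so that this is at most $A$. Such matrices, placed in finitely many distinct levels, then define an element of $\bB$.

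This explains \eqref{standing}. If $P$ is unbounded, take $z=1$ and $v\to\infty$. If $P$ is bounded and $\gamma\ge2$, take $v\in zF$ and $z\to\infty$. In both cases $\bB$ contains infinitely many orthogonal functions with the same positive norm. By Fano's lemma, $\risk_\epsilon(\bB)$ is then bounded away from zero.

Now let $E\subset F$ be convex with $\dim\pi E=\nu$. Fix $\nu+1$ points of $E$ with affinely independent projections, and let $\Sigma$ be their convex hull. We always use amplitudes $\tau$ for which $z\sim L$. We can then choose a set $\mathcal V\subset z\Sigma$ of $\asymp L^\nu$ points with distinct assigned levels, a single point if $\nu=0$. We call $\mathcal V$ a \emph{grid in $E$}. It satisfies
\begin{equation}\label{grid}
k\asymp\tau^{-\gamma}\quad\text{for each }v\in\mathcal V,\qquad \sum_{v\in\mathcal V}k\tau^2\asymp\tau^{2-\gamma}L^\nu .
\end{equation}
Since $\Sigma$ is compact, a linear form that is positive on $E$ is at least $\delta L$ on $\mathcal V$, for some fixed $\delta>0$.

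\begin{theo}\label{th:lower}
Let $\bB$ be a sectional Besov class satisfying \eqref{standing}. Then $\risk_\epsilon(\bB)\ge C^{-1}\Psi_\chi$ for all sufficiently small $\epsilon$.
\end{theo}

\begin{proof}
We put independent priors on the levels of a grid, so that the Bayes risks of the levels add up. By \eqref{grid}, it is enough to obtain a Bayes risk of order $k\tau^2$ in each level, with $\tau\asymp\epsilon L^{\chi/2}$.

If $\chi=0$, take a grid in $F$ and $\tau=\epsilon$. Fix one pattern in each level, and give its entries independent values $\pm\epsilon$ with equal probabilities. Each entry contributes a constant multiple of $\epsilon^2$.

If $\chi=1$, take a grid in a set $F_j$, $j\le2$, with $\dim\pi F_j=\nu$. Let $\tau=\kappa\epsilon\sqrt L$. We claim that each $v\in\mathcal V$ has at least $2^{\delta kL}$ patterns, with $\delta>0$ independent of $\kappa$.

For $j=0$ we have $w\ge L/C$. Fix the occupied rows and columns, and cut the resulting array into $2^{a'+b'}$ squares of side $2^w$. Placing any permutation matrix in each square gives a pattern. This yields $(2^w!)^{k/2^w}\ge(2^w/e)^k$ patterns. For $j=1$ we have $b'=0$, so a pattern occupies $k\le2^a$ rows. These can be chosen in $\binom Nk\ge2^{(n-a)k}$ ways, and $n-a\ge L/C$. The case $j=2$ is symmetric, and the claim follows.

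For a given pattern $G$, at most $2^k(NM)^{\eta k}$ patterns $G'$ satisfy $|G'\setminus G|\le\eta k$. As $\log(NM)\le CL$, this number is at most $2^{\delta kL/2}$ for a small fixed $\eta>0$. A greedy choice therefore gives at least $2^{\delta kL/2}$ patterns for which the matrices $\tau\one_G$ are at squared distance at least $2\eta k\tau^2$ from one another. The corresponding Kullback--Leibler divergences are at most $k\tau^2/\epsilon^2=\kappa^2kL$. For small $\kappa$, Fano's lemma \cite[Chapter 2]{Tsy} shows that the uniform prior on these matrices has Bayes risk at least $k\tau^2/C$.
\end{proof}

Call an estimator \emph{local} if, for each position $u=(\lambda,\ell)$, the estimate $\hat\theta_u$ depends only on the observations in a deterministic set $B_u\ni u$, where $\sup_u|B_u|\le\epsilon^{-o(1)}$. The sets may overlap and may span several levels. The estimator of \cite{BS} is local.

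\begin{prop}\label{pr:local}
Suppose that $\bB$ is clustered and that $F$ has a point with $a<n$ and $b<m$. Then every local estimator satisfies $\risk_\epsilon(\hat f,\bB)\ge C^{-1}\Psi_1$ for all sufficiently small $\epsilon$.
\end{prop}

\begin{proof}
Take a grid in $\{v\in F:a<n,\ b<m\}$, with $\tau=\kappa\epsilon\sqrt L$. In each of its levels, independently, let $\theta=\tau\one_G$ for a uniformly random pattern $G$, which is a rectangle. Fix a position $u$ in such a level. Then $p=\PP(u\in G)\le2^{-\delta L}$, and $\PP(u'\in G\mid u\in G)\le2^{-\delta L}$ for $u'\ne u$. Thus the events $\{G\cap B_u=\{u\}\}$ and $\{G\cap B_u=\emptyset\}$ have probabilities at least $p/2$ and $1/2$. Given either event, the other observations in $B_u$ have the same law and are independent of $y_u$. With $\varphi$ the $\mathcal N(0,\epsilon^2)$ density, it follows that
\[
\EE(\hat\theta_u-\theta_u)^2\ge\frac{\tau^2}4\int\min\{p\varphi(y-\tau),\varphi(y)\}\,dy\ge\frac{p\tau^2}8 .
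\]
The last step uses $\varphi(y-\tau)/\varphi(y)\le e^{\kappa^2L/2}\le1/p$, which holds for $y\le\tau$ when $\kappa$ is small. Summing over $u$ gives $k\tau^2/8$ per level, and \eqref{grid} completes the proof.
\end{proof}

\section{Minimax upper bounds for the $L^2$-risk}\label{se:upper}

\subsection{The entropy profile of a set of coefficients}

Let $S$ be a nonempty set of positions in the level $(n,m)$. Let $D_\lambda$ be the number of its elements in row $\lambda$, and $D'_\ell$ the number in column $\ell$. We call these the degrees of $S$. Let $k_1$ and $k_2$ be the numbers of occupied rows and columns. The \emph{profile} of $S$ is $v(S)=(n,m,a,b,c)$, where $c=\log|S|$, and where $a$ and $b$ are the Shannon entropies of the row and of the column of a uniformly random element of $S$. Equivalently,
\begin{equation}\label{degrees}
\sum_{(\lambda,\ell)\in S}\log D_\lambda=|S|(c-a),\qquad \sum_{(\lambda,\ell)\in S}\log D'_\ell=|S|(c-b).
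\end{equation}
The quantity $I(S)=a+b-c\ge0$ is the mutual information between the place and the time of that random element. Lemma \ref{le:entropy} shows that the profile of any set of large coefficients lies in a dilate of $P$. This is the link between the estimators and the linear program.

\subsection{An estimator that is minimax on every class}

Put $\Gamma(\emptyset)=0$ and, for $S\neq\emptyset$,
\[
\Gamma(S)=|S|\big(9+I(S)\big)+k_1\log\frac{2^n}{k_1}+k_2\log\frac{2^m}{k_2}+n+m .
\]
Write $y_S$ for $y$ with its entries outside $S$ set to zero. In every level, choose
\[
\hat S\in\arg\max_S\big\{\|y_S\|^2-15\epsilon^2\,\Gamma(S)\big\},
\]
and let $\hat f^{\rm MI}$ be the function with coefficients $y_{\hat S}$. This estimator depends on $\epsilon$ only.

\begin{theo}\label{th:upper}
For every sectional Besov class satisfying \eqref{standing}, and all sufficiently small $\epsilon$,
\[
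C^{-1}\Psi_\chi\le\risk_\epsilon(\bB)\le\risk_\epsilon(\hat f^{\rm MI},\bB)\le C\,\Psi_\chi .
\]
\end{theo}

\begin{proof}
We first check that in each level
\begin{equation}\label{kraft}
\sum_{S\ne\emptyset}2^{-\Gamma(S)}\le2^{-n-m}.
\end{equation}
Fix $|S|=k$. The ordered lists of nonzero row degrees and column degrees are two compositions of $k$, so there are fewer than $4^k$ pairs of lists. A pair determines $k_1$, $k_2$ and $I(S)$. The occupied rows and columns can be chosen in at most $e^{2k}(2^n/k_1)^{k_1}(2^m/k_2)^{k_2}$ ways.

Now attach $D_\lambda$ tokens to each row $\lambda$ and $D'_\ell$ tokens to each column $\ell$. Every set with these degrees arises from $\prod D_\lambda!\prod D'_\ell!$ of the $k!$ matchings between row tokens and column tokens. By \eqref{degrees} and $D!\ge(D/e)^D$, the number of such sets is at most
\[
\frac{k!}{\prod D_\lambda!\prod D'_\ell!}\le e^{2k}\,2^{kI(S)} .
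\]
The sets of size $k$ thus contribute at most $2^{-n-m}(4e^4/2^9)^k\le2^{-n-m-k}$, which proves \eqref{kraft}.

Let $\tau=\epsilon L^{\chi/2}$. In each level, apply Lemma \ref{le:oracle} with $S=G_\tau^{n,m}$, the set of positions where $|\theta_u|\ge\tau$. Summing over the levels and using Lemma \ref{le:count}, we obtain
\[
\EE\|\hat f^{\rm MI}-f\|^2\le C\Big(\sum_{|\theta_u|<\tau}\theta_u^2+\epsilon^2\sum_{n,m}\Gamma(G^{n,m}_\tau)+\epsilon^2\Big)
\le C\big(\tau^{2-\gamma}L^\nu+\epsilon^2\tau^{-\gamma}L^{\nu+\chi}\big)\le C\Psi_\chi .
\]
The lower bound is Theorem \ref{th:lower}.
\end{proof}

\subsection{A fast estimator}

The criterion above is hard to optimize because $I(S)$ couples rows and columns. We remove the coupling by estimating one of the two marginal distributions beforehand.

Fix a constant $J$, and estimate by zero all levels with $n+m>JL$. In the other levels, generate independent standard normal variables $\zeta_u$, and put $y'=y+\epsilon\zeta$ and $y''=y-\epsilon\zeta$. These two arrays are independent, with mean $\theta$ and variance $2\epsilon^2$. Set
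\[
\hat w_u=1-\sqrt2\exp\big(-(y'_u)^2/4\epsilon^2\big),\qquad w_u=\EE\hat w_u=1-\exp\big(-\theta_u^2/8\epsilon^2\big).
\]
Within a level, let $\hat w_\ell$ and $w_\ell$ be the sums of these quantities over column $\ell$. Call the column \emph{active} if $\hat w_\ell>2L2^{n/2}$. Let $Q$ be the probability distribution on the active columns that is proportional to $\hat w_\ell$. Define active rows, and a distribution on them, in the same way, with threshold $2L2^{m/2}$.

Split the level into three regions. The region $\Omega_1$ consists of the active columns, $\Omega_2$ of the remaining positions in active rows, and $\Omega_3$ of all other positions. For nonempty $S\subset\Omega_1$, put
\[
\Gamma_1(S)=\sum_{(\lambda,\ell)\in S}\Big(5+\log\frac1{D_\lambda Q_\ell}\Big)+k_1\log\frac{2^n}{k_1}+n+m,
\]
and let $\Gamma_1(\emptyset)=0$. Define $\Gamma_2$ on $\Omega_2$ by exchanging rows and columns, and put $\Gamma_3(S)=2(n+m+1)|S|$ on $\Omega_3$. In each region $\Omega_j$, keep $y''$ on a set that maximizes $\|y''_S\|^2-30\epsilon^2\Gamma_j(S)$. Call the resulting estimator $\hat f^{\rm fast}$.

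\begin{theo}\label{th:fast}
The estimator $\hat f^{\rm fast}$ reads $O(\epsilon^{-J}L)$ coefficients and uses $O(\epsilon^{-J}L^2)$ operations. Let $\bB$ satisfy \eqref{standing}, and let $J>\max_P(n+m)$. Then, for all sufficiently small $\epsilon$,
\[
\risk_\epsilon(\hat f^{\rm fast},\bB)\le C\Psi_1,\qquad\text{and}\qquad \risk_\epsilon(\hat f^{\rm fast},\bB)\le C\Psi_0\quad\text{if $\bB$ is visible.}
\]
\end{theo}

\begin{proof}
\emph{Computation.} In $\Omega_1$, sort each row by $(y''_{\lambda\ell})^2+30\epsilon^2\log Q_\ell$. For any prescribed degree, the best subset of the row is an initial segment. Partial sums therefore give the best nonempty subset of each row, and its gain. For any prescribed $k_1$, the best rows are those with the largest gains, so one more sort finishes the optimization. The region $\Omega_2$ is symmetric, and in $\Omega_3$ the rule is hard thresholding.

\emph{The general bound.} Condition on $y'$. By the inequality of arithmetic and geometric means, $\prod_{\ell:(\lambda,\ell)\in S}D_\lambda Q_\ell\le1$ in each row. Hence $\Gamma_1(S)\ge|S|$. The sum of this product over all subsets of a row with $D$ elements is at most $D^D/D!\le e^D$. Counting lists of row degrees and sets of occupied rows as before, we get
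\[
\sum_{|S|=k}2^{-\Gamma_1(S)}\le2^{-n-m}(2e^2/2^5)^k\le2^{-n-m-k}.
\]
So $\Gamma_1$ and $\Gamma_2$ satisfy \eqref{kraft}. The same is true of $\Gamma_3$, since there are at most $2^{(n+m)k}$ sets of size $k$. Thus Lemma \ref{le:oracle} applies in each region, with noise level $\sqrt2\epsilon$.

Since $\hat w_u\le1$, every active column has $Q_\ell\ge1/(NM)$. Therefore $\Gamma_j(S)\le CL|S|$ for $j=1,2,3$. By Lemma \ref{le:entropy}, all coefficients in the discarded levels are smaller than $\epsilon$. Take $S=G^{n,m}_\tau\cap\Omega_j$ with $\tau=\epsilon\sqrt L$. Lemma \ref{le:count}(i) then bounds the conditional risk by $C\Psi_1$, for every value of $y'$.

\emph{The visible case.} By Hoeffding's inequality, $\PP(|\hat w_\ell-w_\ell|>L2^{n/2})\le2e^{-L^2}$, and likewise for rows. The probability that such a deviation occurs anywhere is $o(1/L)$. By the general bound, this event contributes $o(\Psi_0)$ to the risk. We now condition on a value of $y'$ outside it.

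Let $W=\sum_uw_u$, the sum being over one level. Active columns satisfy $\hat w_\ell/2\le w_\ell\le3\hat w_\ell/2$, so $Q_\ell\ge w_\ell/(3W)$. Also, $w_u\ge1/9$ whenever $|\theta_u|\ge\epsilon$. The set $S=G^{n,m}_\epsilon\cap\Omega_1$ therefore satisfies $Q_\ell\ge D'_\ell/(27W)$. If $S\neq\emptyset$, then \eqref{degrees} gives
\[
\sum_{(\lambda,\ell)\in S}\log\frac1{D_\lambda Q_\ell}\le|S|\,I(S)+|S|\log\frac{27W}{|S|}\le|S|\,I(S)+27W .
\]
Hence $\Gamma_1(S)\le\Gamma(S)+27W$, and the same holds in $\Omega_2$. Since $w_u\le\min(1,\theta_u^2/\epsilon^2)$, Lemma \ref{le:count}(i) bounds the sum of $W$ over all levels by $C\epsilon^{-\gamma}L^\nu$. Together with Lemma \ref{le:count}(ii), this shows that the regions $\Omega_1$ and $\Omega_2$ and the discarded levels contribute at most $C\Psi_0$.

An inactive column has $w_\ell\le3L2^{n/2}$, so it contains at most $27L2^{n/2}$ elements of $G^{n,m}_\epsilon$. Inactive rows obey the symmetric bound. Thus Lemma \ref{le:count}(iii) applies to $G^{n,m}_\tau\cap\Omega_3$ for $\epsilon\le\tau\le2\epsilon\sqrt L$. Let $\tau_j=2^j\epsilon$, and let $j_1$ be the first index with $\tau_{j_1}\ge\epsilon\sqrt L$. With $S=G^{n,m}_{\tau_{j_1}}\cap\Omega_3$ in Lemma \ref{le:oracle}, the regions $\Omega_3$ contribute at most
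\[
C\Psi_0+C\sum_{j=0}^{j_1}\tau_j^2\sum_{n,m}|G^{n,m}_{\tau_j}\cap\Omega_3|
\le C\Psi_0+C(\epsilon\sqrt L)^{2-\gamma}L^{\nu-1}(\log L)^2 .
\]
This is at most $C\Psi_0$, because $\gamma>0$.
\end{proof}

\section{Computational lower bounds}\label{se:comp}

A procedure runs in \emph{polynomial time} if it is a randomized algorithm that reads coefficients $y_u$ and stops after $\epsilon^{-O(1)}$ steps. An estimator outputs a finite list of wavelet coefficients. Real arithmetic, standard elementary and Gaussian distribution functions, and uniform or normal sampling have unit cost; see \cite{MW1} for the discretization of such models. Algorithms may receive numerical parameters of the problem as advice.

Consider testing between two laws of an $N\times M$ binary matrix. Under the null hypothesis, the entries are independent Bernoulli variables with mean $\rho\le1/2$. Under the alternative, the entries of a uniformly random $K_1\times K_2$ rectangle are in addition set to one.

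\medskip
\noindent\textbf{Hypothesis BPC$(\rho)$.} \emph{Along any sequence of parameters with $N\to\infty$, $\log M\asymp\log N$, $K_1\le N^{1/2-\delta}$ and $K_2\le M^{1/2-\delta}$ for a fixed $\delta>0$, no tests running in time $N^{O(1)}$ have both error probabilities tending to zero.}

\medskip
For $\rho=1/2$, this is the bipartite planted clique conjecture; see \cite[Conjecture 2.3]{BB}. Theorem \ref{th:test} needs only that case. Theorem \ref{th:hard} needs densities $\rho=N^{-o(1)}$, which is a stronger assumption. Planted clique at density $2^{-(\log N)^{0.99}}$ was assumed hard in \cite{ABW}. Evidence for hardness at small densities is discussed after Hypothesis 1 in \cite{HWX}.

\subsection{Estimation}

\begin{theo}\label{th:hard}
Assume BPC$(\rho)$ for every sequence of densities with $\log(1/\rho)=o(\log N)$. If $\bB$ is hidden, then every polynomial-time estimator satisfies
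\[
\liminf_{\epsilon\to0}\ \Psi_1^{-1}\,\risk_\epsilon(\hat f,\bB)>0 .
\]
\end{theo}

\begin{proof}
Suppose that $\risk_\epsilon(\hat f,\bB)\le\eta_\epsilon\Psi_1$ with $\eta_\epsilon\to0$, along some sequence $\epsilon\to0$. Put $\tau=\epsilon\max(1,\eta_\epsilon^{1/4}\sqrt L)$. Then $\tau=o(\epsilon\sqrt L)$, and the risk is $o(\tau^{2-\gamma}L^\nu)$.

Take a grid in $\{v\in F:a<n/2,\ b<m/2\}$. Its patterns are rectangles whose dimensions meet the requirements of BPC, with $\log N\asymp\log M\asymp L$. In each of its levels, independently, let $\theta=\tau\one_G$ for a uniformly random pattern $G$. By \eqref{grid}, there is a level in which the risk under this prior is $o(k\tau^2)$. We solve the planted problem that has the dimensions of this level.

Let $\mu=\sqrt2\tau/\epsilon$ and $\rho=\frac23\exp(-\mu^2/2-2\mu\sqrt L)$. Then $\rho\le1/2$ and $\log(1/\rho)=o(L)$. By Lemma \ref{le:kernel}, at a cost $o(1)$ in total variation, we may replace the binary input by a Gaussian matrix $X$ with unit variances. Its mean is $0$ under the null hypothesis and $\mu\one_G$ under the alternative. With an independent standard normal matrix $\zeta$, form
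\[
y'=\epsilon(X+\zeta)/\sqrt2,\qquad y''=\epsilon(X-\zeta)/\sqrt2 .
\]
Given $G$, these matrices are independent. They have variance $\epsilon^2$, and mean $0$ or $\tau\one_G$.

Run the estimator with $y'$ in the chosen level. Simulate from the prior any other coefficient that it reads. Let $\hat G$ consist of the positions of the $k$ largest estimated coefficients in the chosen level, and reject the null hypothesis if $\sum_{u\in\hat G}y''_u\ge k\tau/20$.

Under the null hypothesis this sum is $\mathcal N(0,k\epsilon^2)$. Since $k\tau^2/\epsilon^2\to\infty$, the probability of rejection tends to zero. Under the alternative, pair each $u\in G\setminus\hat G$ with a different $u'\in\hat G\setminus G$. Then $\hat\theta_{u'}\ge\hat\theta_u$, so $(\tau-\hat\theta_u)^2+\hat\theta_{u'}^2\ge\tau^2/2$. Hence $\EE|G\setminus\hat G|=o(k)$. Given $G$ and $\hat G$, the sum is $\mathcal N(\tau|G\cap\hat G|,k\epsilon^2)$, so the probability of rejection tends to one. This contradicts BPC$(\rho)$.
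\end{proof}

The same proof, with $\tau\asymp\epsilon L^{0.49}$, shows that BPC at the single density $2^{-(\log N)^{0.99}}$ already forces a risk of order at least $L^{0.49(2-\gamma)}\Psi_0$.

\subsection{Signal detection}

A test \emph{detects energy $h_\epsilon$} if both its error probabilities tend to zero, uniformly, in the problem of testing $f=0$ against $\{f\in\bB:\|f\|^2\ge h_\epsilon\}$. By Theorem \ref{th:fast}, a test based on $\|\hat f^{\rm fast}\|$ detects any energy $h_\epsilon\gg\Psi_1$ in polynomial time.

\begin{theo}\label{th:test}
Let $\bB$ be hidden.
\begin{itemize}
\item[(i)] Under BPC$(1/2)$, no polynomial-time test detects energy $\epsilon^{2-\gamma}/L$.
\item[(ii)] If $a>0$ and $b>0$ on $F$, then some test detects energy $\epsilon^{2-\gamma+\delta}$, for a fixed $\delta>0$.
\end{itemize}
\end{theo}

\begin{proof}
(i) Let $\mu=1/(10\sqrt L)$ and $\tau=\mu\epsilon$. Take one point of a grid in $\{v\in F:a<n/2,\ b<m/2\}$. For its patterns $G$, the signals $\tau\one_G$ lie in $\bB$ and have energy $k\tau^2\asymp\tau^{2-\gamma}\gg\epsilon^{2-\gamma}/L$. Lemma \ref{le:kernel} applies with $\rho=1/2$. Give the test $\epsilon X$ in this level and pure noise in all others. A successful test would then solve the planted problem.

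(ii) Let $J$ be a large constant. Reject if some $k_1\times k_2$ rectangle $S$, in a level with $n+m\le JL$, satisfies
\[
\epsilon^{-2}\|y_S\|^2-k_1k_2\ge t_S:=L^2\sqrt{k_1k_2(k_1+k_2)} .
\]
There are at most $CL^22^{JL(k_1+k_2)}$ rectangles of each size. We use the bound $\PP(\chi^2_k-k\ge2\sqrt{kx}+2x)\le e^{-x}$ of \cite[Lemma 1]{LM}, with $x=2JL(k_1+k_2)$. It shows that the probability of rejection under $f=0$ tends to zero. By Chebyshev's inequality, the power tends to one uniformly over those $f$ for which one of these rectangles has $\epsilon^{-2}\|\theta_S\|^2\ge2t_S$. We show that every $f\in\bB$ with $\|f\|^2\ge\epsilon^{2-\gamma+\delta}$ has this property. The constants below do not depend on $\delta\in(0,1)$.

Let $\tau=\epsilon^{1+2\delta/(2-\gamma)}$ and $z=\log(A/\tau)$. By Lemma \ref{le:entropy}, all coefficients of size at least $\tau$ lie in the levels examined by the test. If one of them exceeds $2\epsilon L$ in modulus, a $1\times1$ rectangle suffices. Suppose that none does. By Lemma \ref{le:count}(i), the coefficients smaller than $\tau$ carry less than half of the energy. So in some level the set $G=G^{n,m}_\tau$ has at least $\epsilon^{-\gamma+\delta}/(CL^4)$ elements.

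Classify these elements by the dyadic intervals that contain their row degree and their column degree in $G$. Some class $G'$ has $|G'|\ge|G|/(CL^2)$. Its profile $(n,m,a,b,c)$ lies in $zP$, and $\gamma z-c\le C\delta L$. By Hoffman's bound \eqref{hoffman}, the profile is within $C\delta L$ of $zF$. With $\kappa=\min_F\min(a,b)>0$, this gives
\[
a+b\le c+C\delta L,\qquad \min(a,b)\ge(\kappa-C\delta)L .
\]
Let $S$ be the rectangle spanned by the $k_1$ rows and $k_2$ columns that $G'$ occupies. These rows have degrees in $G$ belonging to some interval $[D,2D)$. Hence $k_1\le|G|/D$, while $2^a\ge|G'|/(2D)$. It follows that $2^a\le k_1\le CL^22^a$, and likewise $2^b\le k_2\le CL^22^b$. Therefore
\[
t_S\le\frac{\sqrt2\,L^2k_1k_2}{\sqrt{\min(k_1,k_2)}}\le2^c\epsilon^{\kappa/2-C\delta},
\qquad
\epsilon^{-2}\|\theta_S\|^2\ge2^c\tau^2/\epsilon^2\ge2^c\epsilon^{C\delta}.
\]
For small $\delta$, the second quantity exceeds twice the first.
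\end{proof}

For the class $\mathcal H_{s,\sigma}$ the rectangles are square, and the ordinary planted clique hypothesis, at the same densities, can replace BPC in both theorems. Take a graph on $2N$ vertices with a planted clique of size $K_1$, and use the adjacency matrix between its two halves. With probability tending to one, this matrix contains a planted rectangle $G$ with both sides in $[K_1/3,K_1]$, so that $k/9\le|G|\le k$. Since $\nu=0$, the risk bound holds for each such $G$ separately, and both proofs go through with the same tests.

\section{Concluding remarks}\label{se:concl}

For functions described frame by frame and pixel by pixel, one linear program determines the minimax rate, and adaptation costs only a constant factor. The same program decides, outside the critical case and under the stated hypothesis, whether the rate can be attained efficiently. Three points deserve further comment.

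\medskip
\noindent[{\tt Bounded signals}] A hidden class with all $p_i,r_i\ge1$ cannot be uniformly bounded. Indeed, from a point of $F$ with $a<n/2$ and $b<m/2$, one can move a little towards $(0,0,1,0,1)$ without leaving $P$. Hence $\gamma\ge1$, and $n+m>2$ at that point. The test functions of Section \ref{se:lower} then include single wavelets of arbitrarily large supremum norm.

With outer exponents below one, bounded hidden classes do exist. Take $d=1$ and $p_i=\infty$, with two outer exponents equal to $\infty$ and two equal to $1/6$, and with the forms
\[
n+\tfrac m2,\qquad m+\tfrac n2,\qquad \tfrac92n-\tfrac{11}2m+6b,\qquad\tfrac92m-\tfrac{11}2n+6a .
\]
The first two conditions make the class uniformly bounded. Here $6c\le6(a+b)\le2+n+m\le10/3$. The only optimal point has $n=m=2/3$ and $a=b=5/18<1/3$.

\medskip
\noindent[{\tt Computational questions}] We have not determined the polynomial-time rate for critical classes, such as $\mathcal H_{s,\sigma}$ with $s-\sigma=1/4$. Nor do we know whether Theorem \ref{th:hard} follows from hardness at density $1/2$ alone. Theorem \ref{th:test} identifies the polynomial-time detection exponent, but only bounds the unrestricted one.

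\medskip
\noindent[{\tt Fine indices}] When $\nu>0$, our results concern the level-by-level conditions of Definition 1. For the integral conditions \eqref{bochner}, the exponent $2-\gamma$ is still correct, by \eqref{sandwich}. The power of the logarithm may then depend on the fine indices.

\section{Appendix}\label{se:app}

\subsection{Entropy profiles and wavelet approximation}

In this subsection $f\in\bB$, $0<\tau\le A/4$ and $z=\log(A/\tau)$. As before, $G^{n,m}_\tau$ is the set of positions in the level $(n,m)$ where $|\theta_u|\ge\tau$.

\begin{lemma}\label{le:entropy}
If $\emptyset\ne S\subset G^{n,m}_\tau$, then $v(S)\in zP$.
\end{lemma}

\begin{proof}
The inequalities $a\le n$, $b\le m$ and $\max(a,b)\le c\le a+b$ are Shannon's inequalities for a pair of random variables. Let $\omega_\lambda=D_\lambda/|S|$, and sum over the occupied rows. For $r<\infty$, Jensen's inequality and \eqref{degrees} give
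\[
\log\sum_\lambda D_\lambda^{r/p}\ge\sum_\lambda\omega_\lambda\log\frac{D_\lambda^{r/p}}{\omega_\lambda}=\frac rp(c-a)+a .
\]
Thus $\|\theta^{n,m}\|^{\rm px}_{p,r}\ge\tau\|\one_S\|^{\rm px}_{p,r}\ge\tau2^{a/r+(c-a)/p}$. The case $r=\infty$ follows by taking a limit, and frame norms are symmetric. Hence $\tau2^{\Phi_i(v(S))}\le A$ for every $i$.
\end{proof}

\begin{lemma}\label{le:count}
Choose a subset $S^{n,m}\subset G_\tau^{n,m}$ in every level. Then:
\begin{itemize}
\item[(i)] $\sum_{n,m}|S^{n,m}|\le C\tau^{-\gamma}z^\nu$, and $\sum_{|\theta_u|<\tau}\theta_u^2\le C\tau^{2-\gamma}z^\nu$.
\item[(ii)] $\sum_{n,m}\Gamma(S^{n,m})\le C\tau^{-\gamma}z^{\nu+\chi}$.
\item[(iii)] Suppose that $\bB$ is visible, and that each $S^{n,m}$ has column degrees at most $z^22^{n/2}$ and row degrees at most $z^22^{m/2}$. Then $\sum_{n,m}|S^{n,m}|\le C\tau^{-\gamma}z^{\nu-1}(\log z)^2$.
\end{itemize}
\end{lemma}

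\begin{proof}
We begin with a summation bound. For $v\in zP$, put $\Delta=\gamma z-c\ge0$. Fix finitely many linear forms $g_j$, and let $E=\{v\in F:g_j(v)\le0\text{ for all }j\}$. Let $1\le h\le2\log z$. Consider any family of points $v\in zP$ that satisfy $g_j(v)\le h$ for all $j$, and whose projections are distinct points of $\mathbb Z^2$. We claim that
\begin{equation}\label{sum}
\sum_v2^c(1+\Delta)\le C\,\tau^{-\gamma}h^2z^{\dim\pi E}.
\end{equation}
Suppose first that $E\ne\emptyset$. Hoffman's theorem \cite{Hof} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $v/z$, it gives
\begin{equation}\label{hoffman}
\dist(v,zE)\le C(\Delta+h).
\end{equation}
So the points with $\Delta\le i$ project to lattice points within $C(i+h)$ of $z\pi E$. There are at most $C(i+h)^2z^{\dim\pi E}$ of them. Since $2^c=A^\gamma\tau^{-\gamma}2^{-\Delta}$, summing over $i$ proves \eqref{sum}. If $E=\emptyset$, compactness of $P$ gives $\Delta+h\ge z/C$. As there are at most $Cz^2$ points, \eqref{sum} again holds, with $\dim\pi E=-1$.

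(i) By Lemma \ref{le:entropy}, we may apply \eqref{sum} to the profiles of the nonempty sets $S^{n,m}$, with $E=F$ and $h=1$. This gives the first bound. Applying that bound at the amplitudes $2^{-j-1}\tau$, we get
\[
\sum_{|\theta_u|<\tau}\theta_u^2\le C\sum_{j\ge0}(2^{-j}\tau)^{2-\gamma}(z+j+1)^\nu\le C\tau^{2-\gamma}z^\nu .
\]

(ii) The nonempty sets lie in levels with $n+m\le Cz$, where $\Gamma(S)\le Cz|S|$. This settles the case $\chi=1$. Now let $\chi=0$. The terms $n+m$ contribute at most $Cz^3$ in total. The form $a+b-c$ vanishes on $F$, so \eqref{hoffman} gives $I(S)\le C(1+\Delta)$. By \eqref{sum}, the terms $|S|(9+I(S))$ contribute at most $C\tau^{-\gamma}z^\nu$.

To bound the terms $k_1\log(2^n/k_1)$, keep just one element of $S^{n,m}$ in each occupied row. The profile of the resulting set lies in $zP$ and has $c=a=\log k_1$. For this profile, the term equals $2^c(n-a)$. Use \eqref{sum} with $E=\{v\in F:c\le a\}$ and $h=1$. There are two cases.

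If $E\ne\emptyset$ and $F_1=\emptyset$, then $n-a$ vanishes on $E$. So $n-a\le C(1+\Delta)$ by \eqref{hoffman}, and the sum is at most $C\tau^{-\gamma}z^\nu$. Otherwise, either $E$ is empty, or $F_1$ is nonempty and hence dense in $E$. As $\bB$ is clustered, this implies $\dim\pi E\le\nu-1$, and the bound $n-a\le Cz$ gives the same conclusion. The column terms are symmetric.

(iii) By \eqref{degrees}, the profiles satisfy $c-b-n/2\le2\log z$ and $c-a-m/2\le2\log z$. Since $c=a+b$ on $F$, the set $E$ defined by these two forms is $F_3$. Apply \eqref{sum} with $h=2\log z$.
\end{proof}

\subsection{An oracle inequality}

\begin{lemma}\label{le:oracle}
Let $y=\theta+\xi$ be a finite array with independent $\mathcal N(0,\epsilon^2)$ errors. Let $\Gamma$ be any function on sets of positions with $\Gamma(\emptyset)=0$ and $\Gamma(S)\ge|S|$. If $\hat S$ maximizes $\|y_S\|^2-15\epsilon^2\Gamma(S)$, then, for every $S$,
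\[
\EE\|y_{\hat S}-\theta\|^2\le5\|\theta_{S^c}\|^2+32\epsilon^2\Gamma(S)+20\epsilon^2\sum_{S'\ne\emptyset}2^{-\Gamma(S')}.
\]
\end{lemma}

\begin{proof}
The definition of $\hat S$ gives $\|y_{S\setminus\hat S}\|^2\le\|y_{\hat S\setminus S}\|^2+15\epsilon^2(\Gamma(S)-\Gamma(\hat S))$. Moreover, $\|y_{\hat S\setminus S}\|^2\le2\|\theta_{S^c}\|^2+2\|\xi_{\hat S}\|^2$. Hence
\begin{align*}
\|y_{\hat S}-\theta\|^2&\le\|\xi_{\hat S}\|^2+\|\theta_{S^c}\|^2+2\|y_{S\setminus\hat S}\|^2+2\|\xi_S\|^2\\
&\le5\|\theta_{S^c}\|^2+2\|\xi_S\|^2+30\epsilon^2\Gamma(S)+5\sum_{S'\ne\emptyset}\big(\|\xi_{S'}\|^2-6\epsilon^2\Gamma(S')\big)_+ .
\end{align*}
Since $\EE e^{\chi^2_k/4}=2^{k/2}$, we have $\EE(\chi_k^2-6t)_+\le4\cdot2^{k/2}e^{-3t/2}\le4\cdot2^{-t}$ for $t\ge k$. Taking expectations completes the proof.
\end{proof}

\subsection{From binary to Gaussian matrices}

\begin{lemma}\label{le:kernel}
Let $\mu>0$ and $\rho\le\min\{\frac12,\frac23\exp(-\mu^2/2-2\mu\sqrt L)\}$. Suppose that $NM\le\epsilon^{-C}$ and $K_1K_2\le\epsilon^{-2}$. Then the binary matrix of Section \ref{se:comp} can be mapped in polynomial time to a matrix $X$ whose law is within $o(1)$, in total variation, of that of a matrix with independent normal entries of unit variance. The mean is $0$ under the null hypothesis, and $\mu\one_G$ when the rectangle $G$ is planted.
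\end{lemma}

\begin{proof}
Let $\Pi_1$ be the law $\mathcal N(\mu,1)$ conditioned on $(-\infty,\mu+2\sqrt L]$. It is within $e^{-2L}$ of $\mathcal N(\mu,1)$ in total variation. Its density with respect to $\mathcal N(0,1)$ is at most $\frac32\exp(\mu^2/2+2\mu\sqrt L)\le1/\rho$. Thus $\Pi_0=(\mathcal N(0,1)-\rho\Pi_1)/(1-\rho)$ is a probability law.

Independently replace each one by a draw from $\Pi_1$, and each zero by a draw from $\Pi_0$. The entries outside $G$ become exactly standard normal. The total error on $G$ is at most $K_1K_2e^{-2L}=o(1)$. Both laws can be sampled by rejection from a normal law, with acceptance probability at least $1/2$. Stopping after $L^2$ trials per entry adds an error of at most $CNM2^{-L^2}=o(1)$.
\end{proof}

\end{document}
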